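\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\title{When The Optimal Allocation Of Spectrum\\ Is All Or Nothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator divides a band between at most $n$ licensed providers and an unlicensed commons. We ask which division maximizes social welfare in the model of competition in congestible resources, with concave demand, one convex latency function for the whole band, and pure-strategy equilibria. If latency is a polynomial with non-negative coefficients and degree at most $2n-1$, the optimum is either $n$ equal licenses with no commons or a commons alone, whether providers set prices or quantities. For these latencies and $n\ge2$ price setters, a split band yields less than even the bandwidth-weighted average of the two extremes, so it cannot serve as a hedge against uncertain demand. For general convex latencies and quantity setters with equal licenses, a split band can beat both extremes, but only if the commons carries more than a fraction $1-1/\sqrt2$ of the traffic. No larger constant is valid for all $n$.
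\end{abstract}

\section{Introduction}\label{sec:intro}

Whenever a band is released for wireless broadband, the regulator must decide how much of it to license. Exclusive rights give their holders a reason to control congestion~\cite{Coase}, but with few holders they also confer market power. Open access removes the market power~\cite{Benkler,MLE} and leaves congestion unpriced. Since the two failures push traffic in opposite directions, it is tempting to license part of the band and keep the rest as a commons that disciplines the licensees. We call such an allocation a \emph{hybrid}.

Subramanian, Honig and Berry~\cite{SHB} placed these options in a single model. They gave conditions under which a small commons lowers welfare in a monopoly, and showed that licensing is efficient under perfect competition. For two providers with linear demand and latency, they observed numerically that licensing new bandwidth is better than opening it. Nguyen et al.~\cite{NZBHV} proved that welfare can fall over a whole range of unlicensed bandwidths. Berry et al.~\cite{BHNSV} studied a shared band open only to the incumbents, and found that licensing it is better when they are numerous. Chen et al.~\cite{CBHS} optimized the unlicensed fraction in a different, small-cell model, where the answer turns on relative spectral efficiencies. Outside wireless, a public alternative to private toll roads~\cite{SS} and partial enclosure of a natural resource~\cite{CQT} have each been shown to improve on one of the two extremes. To our knowledge, the best division of a band among finitely many strategic providers and a commons has not been determined in the model of~\cite{SHB}.

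This paper takes up that question for arbitrary concave demand. Welfare is not monotone in the size of the commons, so we compare a hybrid with both extremes at once. Let $T_L$ be the welfare from $n$ equal licenses, $T_U$ the welfare from a fully unlicensed band, and $T$ the welfare at a pure equilibrium of a hybrid with unlicensed fraction $W$. For polynomial latencies with non-negative coefficients and degree at most $2n-1$, and licenses of any sizes, we prove that $T<\max\{T_L,T_U\}$. When $n\ge2$ providers set prices, we prove for the same latencies that
\begin{align*}
T<(1-W)\,T_L+W\,T_U .
\end{align*}
Splitting the band is therefore worse than choosing between the extremes by lottery. This inequality can be averaged, so the optimum remains at an extreme when one band plan must serve many different markets. It fails under monopoly and quantity competition. In those settings we show, for equal licenses and every convex latency, that a hybrid can match the better extreme only if its commons carries more than $1-1/\sqrt2\approx29.3\%$ of the traffic.

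Section~\ref{sec:model} gives the model. Section~\ref{sec:results} treats a known market and Section~\ref{sec:uncertain} an uncertain one. Section~\ref{sec:discuss} discusses consequences and limitations, and Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Model}\label{sec:model}

We follow~\cite{SHB}, which builds on~\cite{AO,HTW,JWV}. Users are infinitesimal. The inverse demand $P$ is concave and strictly decreasing on $[0,q_{\max}]$, and zero from $q_{\max}$ on. The latency $l:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $l(0)=0$. We take $P$ on $[0,q_{\max}]$, and $l$, to be twice continuously differentiable. The marginal social cost of traffic is $m(x)=l(x)+xl'(x)$, which is strictly increasing.

Total bandwidth is normalized to $1$. An \emph{allocation} gives $C_i\ge0$ to provider $i=1,\dots,n$ and $W=1-C\ge0$ to the commons, where $C=\sum_iC_i$. It is a hybrid if $0<W<1$. Providers with $C_i=0$ take no part. Provider $i$ carries traffic $q_i$ at \emph{load} $x_i=q_i/C_i$, charges $p_i$, and earns $p_iq_i$. The commons has load $z$ and, as in~\cite{SHB,NZBHV}, price zero. Total traffic is $Q=\sum_iq_i+Wz$ and the delivered price is $\lambda=P(Q)$. If $W>0$, users join the commons until $l(z)=\lambda$. Total welfare, which is consumer surplus plus revenue, is
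\begin{align*}
T=\int_0^QP(q)\,dq-\sum_iq_il(x_i)-Wz\,l(z).
\end{align*}

The providers in~\cite{SHB} are described as setting prices, while their best responses are computed in quantities. The two games differ, and we treat both.
\begin{itemize}
\item Under \emph{price competition} ($n\ge2$), each provider chooses $p_i\ge0$. Traffic then satisfies $p_i+l(x_i)\ge\lambda$, with equality if $x_i>0$. We set $\chi=1$.
\item Under \emph{quantity competition} ($n\ge1$), each provider chooses $q_i\ge0$ and receives $p_i=\lambda-l(x_i)$. We set $\chi=0$.
\end{itemize}
A monopolist faces the same problem in both games, and we count it under the second. Throughout, \emph{equilibrium} means pure-strategy Nash equilibrium.

Two conditions will appear. An allocation is \emph{regular} if all its positive licenses are equal, or if $l'$ is convex. The latency has \emph{order at most $d$} if $xl''(x)\le(d-1)l'(x)$ for all $x$. A polynomial with non-negative coefficients and degree at most $d$ has order at most $d$ and makes every allocation regular.

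\section{Optimal Allocation In A Known Market}\label{sec:results}

We begin with the two extremes. Traffic $q$ spread evenly over the band yields welfare
\begin{align*}
V(q)=\int_0^qP(s)\,ds-q\,l(q),\qquad V'=P-m .
\end{align*}
A fully unlicensed band carries the traffic $q_U$ that solves $P(q_U)=l(q_U)$, and we put $T_U=V(q_U)$. For a fully licensed band we put $T_L=V(y)$, where $y$ solves
\begin{align}\label{eq:y}
V'(y)=\mu(y),\qquad \mu(q):=\frac{q}{n/|P'(q)|+\chi(n-1)/l'(q)} .
\end{align}
The solution is unique, since $V'$ falls strictly from a positive to a negative value and $\mu$ rises from $0$. Note that $V$ is strictly increasing on $[0,y]$.

\begin{prop}\label{prop:L}
Every equilibrium of a regular allocation with $W=0$ has $T\le T_L$, with equality if and only if $C_i=1/n$ for all $i$. The allocation $C_i\equiv1/n$ always has an equilibrium under quantity competition. It has one under price competition if $l$ has order at most $2n-1$.
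\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:licensed}.
\end{IEEEproof}

Next we turn to hybrids under price competition. The first result puts no limit on the growth of the latency.

\begin{thm}\label{thm:max}
Under price competition, every equilibrium of a regular hybrid satisfies $T<\max\{T_L,T_U\}$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:max}.
\end{IEEEproof}

Thus a regular hybrid is never optimal, provided that the market with $n$ equal licenses and no commons has an equilibrium. Under the existence condition of Proposition~\ref{prop:L}, much more is true.

\begin{thm}\label{thm:chord}
Under price competition, if $l$ has order at most $2n-1$, then every equilibrium of a regular hybrid satisfies
\begin{align}\label{eq:chord}
T<(1-W)\,T_L+W\,T_U .
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:chord}.
\end{IEEEproof}

Which extreme wins depends on the curvature of demand.

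\begin{prop}\label{prop:which}
Under price competition, if $q|P''(q)|\le(n-2)|P'(q)|$ on $[0,q_{\max}]$, then $T_L>T_U$ for every latency function. This includes linear demand for all $n\ge2$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:which}.
\end{IEEEproof}

Some condition on demand is needed. In any market, let $q^*>y$ maximize $V$, and bend $P$ to the right of $q^*$ so that it vanishes at $q^*+\epsilon$. Then $T_L$ is unchanged, while $T_U\to V(q^*)>T_L$ as $\epsilon\to0$.

Now consider monopoly and quantity competition. Here markups persist even without congestion, so a commons has more to correct. Let $\theta_n$ be the positive root of $2n(n+1)\theta^2=1+\theta$, and note that $\theta_n<1/n$.

\begin{thm}\label{thm:cournot}
Under quantity competition, an equilibrium of a regular hybrid satisfies $T<\max\{T_L,T_U\}$ in each of the following cases:
\begin{enumerate}
\item[(a)] $l$ has order at most $d$, where $d\ge1$ and $(1+\theta_n)^d\le d+1$;
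\item[(b)] the traffic share of the commons satisfies $Wz/Q\le1-1/\sqrt2$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:cournot}.
\end{IEEEproof}

Case (a) covers $d=2,7,12$ for $n=1,2,3$, respectively. It always covers $d=2n-1$, because
\begin{align}\label{eq:2n}
(1+1/n)^{2n-1}\le2n .
\end{align}
This is checked directly for $n\le3$ and follows from $\exp(2)<8$ for $n\ge4$. Case (b) needs no growth condition, and its constant is the best one that is independent of $n$.

\begin{prop}\label{prop:sharp}
Under quantity competition, for every $n\ge1$ there is a market with linear demand in which a hybrid with $n$ equal licenses has an equilibrium with $T>\max\{T_L,T_U\}$. These can be chosen so that $Wz/Q\to1-1/\sqrt2$ as $n\to\infty$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

Proposition~\ref{prop:L}, Theorem~\ref{thm:max} and Theorem~\ref{thm:cournot}(a) together give the following solution of the regulator's problem.

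\begin{cor}\label{cor:main}
Let $l$ be a polynomial with non-negative coefficients and degree at most $2n-1$. Under either form of competition, the largest welfare over all allocations and all their equilibria is $\max\{T_L,T_U\}$. No allocation other than $C_i\equiv1/n$ or $W=1$ attains it.
\end{cor}

For the linear market of~\cite{SHB} with $B$ units of bandwidth in all, we have $P(q)=p_{\max}(1-q)$ and $l(x)=x/B$. Under price competition, licensing is optimal for every $B$. Under quantity competition, put $\beta=Bp_{\max}$. Then $V$ is a parabola with peak at $q^*=\beta/(\beta+2)$, and
\begin{align*}
\frac{q_U}{q^*}-1=\frac1{\beta+1},\qquad 1-\frac y{q^*}=\frac{\beta}{(n+1)\beta+2n}.
\end{align*}
So the optimum jumps from full licensing to a full commons as $\beta$ rises through
\begin{align}\label{eq:threshold}
\beta_n=\tfrac12\big(n+\sqrt{n^2+8n}\big).
\end{align}

\section{Accounting For Uncertainty}\label{sec:uncertain}

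So far the regulator has known $P$ and $l$. In practice a band plan is fixed before demand is known, and it applies to cities and rural areas alike. If licensing is right in some markets and open access in others, a hybrid might be best on average although it is best in none.

To examine this, take a finite family of markets $(P_s,l_s)$ with positive weights, which may be probabilities or populations. One allocation applies to all of them, and the providers play an equilibrium in each. A bar denotes the weighted sum over markets.

\begin{cor}\label{cor:uncertain}
Assume price competition, and let each $l_s$ be a polynomial with non-negative coefficients and degree at most $2n-1$. The largest value of $\bar T$ is $\max\{\bar T_L,\bar T_U\}$. No allocation other than $C_i\equiv1/n$ or $W=1$ attains it.
\end{cor}
\begin{IEEEproof}
For a hybrid, summing \eqref{eq:chord} gives $\bar T<(1-W)\bar T_L+W\bar T_U$. For $W=0$, apply Proposition~\ref{prop:L} in each market.
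\end{IEEEproof}

The form of competition is essential here.

\begin{prop}\label{prop:hedge}
Assume quantity competition, and fix $n\ge1$ and $W\in(0,1)$. There is a weighted pair of markets with linear demand and latency in which the hybrid with commons $W$ and $n$ equal licenses has $\bar T>\max\{\bar T_L,\bar T_U\}$.
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{app:examples}.
\end{IEEEproof}

\section{Discussion}\label{sec:discuss}

The results account for the comparison of licensed and unlicensed access computed in~\cite{SHB}, where $\beta\le3$. By \eqref{eq:threshold}, $\beta_2=1+\sqrt5>3$, so with two providers full licensing beats every hybrid throughout that range. For a monopoly the threshold is $\beta_1=2$, which lies inside the range. On one point we differ from~\cite{SHB}, which reports that new bandwidth yields more welfare with a monopolist than with an entrant. Proposition~\ref{prop:L} gives the opposite ranking when the entrant would be as large as the incumbent. With one old unit, one new unit and $p_{\max}=1$, the formulas of~\cite{SHB} give $2/9$ for the monopoly and $6/25$ for the duopoly.

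For policy, Corollary~\ref{cor:main} means that, for its latencies, a case for a partial commons as a check on market power is also a case for opening the whole band. Where opening the whole band is worse than licensing it equally, so is every smaller commons. When providers set prices, uncertainty about demand does not alter this.

A case for hybrids may still rest on features outside the model. Our users all weigh latency alike, licensed and unlicensed bands share one technology, and there is no investment or innovation. Existing rights may also put the better extreme out of reach. Within the model, we do not treat mixed equilibria, or unequal licenses when $l'$ is not convex, and we do not claim that the bounds on the order of $l$ are the best possible.

\section{Conclusions}\label{sec:conc}

With concave demand and polynomial latency with non-negative coefficients and degree at most $2n-1$, the choice among all divisions of a band and their pure equilibria reduces to a comparison of two numbers. Under price competition this reduction survives uncertainty about the market. With steeper latencies and quantity setters holding equal licenses, a hybrid can do better, but only with a commons that carries more than $1-1/\sqrt2$ of the traffic.

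\appendices

\section{Equilibrium conditions}\label{app:foc}

At an equilibrium, every provider with $C_i>0$ earns positive revenue. Under price competition all loads are at most $l^{-1}(\lambda)$, so $Q\le q_U$, and any price in $(0,P(q_U))$ attracts traffic. Under quantity competition equilibrium revenues are non-negative, which forces $\lambda>0$, and then a small quantity is profitable.

Hence $p_i,q_i>0$ and the usual first-order conditions hold (see, e.g.,~\cite{EFG,AO}). Write
\begin{align*}
a_i=l'(x_i),\qquad \tau_i=\lambda-m(x_i),\qquad K=\frac1{|P'(Q)|}+\frac W{l'(z)},
\end{align*}
omitting the last term if $W=0$. With the strategies of its rivals fixed, provider $i$ faces $dq_i/d\lambda=-K-\chi\sum_{j\ne i}C_j/a_j$. Maximizing $q_i(\lambda-l(x_i))$ therefore gives
\begin{align}\label{eq:foc}
q_i=\tau_i\Big(K+\chi\sum_{j\ne i}C_j/a_j\Big).
\end{align}
The next lemma reduces these conditions to one inequality for the mean licensed load.

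\begin{lem}\label{lem:avg}
At an equilibrium of a regular allocation with $C>0$, let $x=\sum_iq_i/C$ and $\tau=\lambda-m(x)$. Then
\begin{align}\label{eq:avg}
\tau\Big(nK+\chi\frac{(n-1)C}{l'(x)}\Big)\ge Cx ,
\end{align}
and the inequality is strict if some $C_i=0$. Two positive licenses are equal if and only if their loads are equal.
\end{lem}
\begin{IEEEproof}
We may assume that all $C_i>0$. Indeed, \eqref{eq:avg} implies $\tau>0$, so it becomes strict when $n$ is increased. Order the providers so that $x_1\le\dots\le x_n$. Then $a_i$ is non-decreasing in $i$, while $p_i$ and $\tau_i$ are non-increasing.

If $\chi=0$, then $q_i=K\tau_i$. If $\chi=1$, put $S=K+\sum_iC_i/a_i$, $\alpha_i=C_i/(a_iS)$ and $v_i=\alpha_i(1-\alpha_i)$, so that $\sum_i\alpha_i<1$. From \eqref{eq:foc} and $p_i=x_ia_i+\tau_i$ we get
\begin{align*}
\alpha_i=1-\frac{x_ia_i}{p_i},\qquad \tau_i=\alpha_ip_i,\qquad q_i=S(1-\alpha_i)\tau_i=Sv_ip_i .
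\end{align*}
Thus $\alpha_i$ is non-increasing, and for $j<k$,
\begin{align*}
v_j-v_k=(\alpha_j-\alpha_k)(1-\alpha_j-\alpha_k)\ge0 .
\end{align*}
In both games, then, $q_i$ is non-increasing and equal loads give equal traffic. So $C_i=q_i/x_i$ is non-increasing, and $C_j=C_k$ exactly when $x_j=x_k$. For equal licenses, \eqref{eq:avg} is now just \eqref{eq:foc}.

Suppose instead that $l'$ is convex. Then $m$ is convex too. With $c_i=C_i/C$, Jensen's inequality gives $\hat\tau:=\sum_ic_i\tau_i\le\tau$ and $\hat a:=\sum_ic_ia_i\ge l'(x)$. Let $\Theta=\sum_i\tau_i$ and $\Theta_j=\Theta-\tau_j$. Summing \eqref{eq:foc} gives
\begin{align*}
Cx=K\Theta+\chi C\sum_jc_j\Theta_j/a_j .
\end{align*}
Since $n\hat\tau-\Theta=\sum_{j<k}(c_j-c_k)(\tau_j-\tau_k)\ge0$, the case $\chi=0$ follows. For $\chi=1$ it remains to show that the following quantity is non-negative:
\begin{align*}
(n-1)\hat\tau-\hat a\sum_j\frac{c_j\Theta_j}{a_j}
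=\sum_{j<k}\Big[(c_j-c_k)(\tau_j-\tau_k)-c_jc_k(a_k-a_j)\Big(\frac{\Theta_j}{a_j}-\frac{\Theta_k}{a_k}\Big)\Big].
\end{align*}
Fix $j<k$. As $\tau_j-\tau_k\ge x_k(a_k-a_j)$, it suffices that $c_jc_k(\Theta_j/a_j-\Theta_k/a_k)\le(c_j-c_k)x_k$. With $R=C_j/C_k$, this reads
\begin{align*}
S(\alpha_j\Theta_j-R\alpha_k\Theta_k)\le Cx_k(R-1).
\end{align*}
The left side decreases in $R$, the right side increases, and $R\ge v_j/v_k$. So we need only check $R=v_j/v_k$. Using $q_k\le q_j$ and $\sum_{i\ne j,k}\tau_i\le(1-\alpha_j-\alpha_k)p_1$,
\begin{align*}
S(v_k\alpha_j\Theta_j-v_j\alpha_k\Theta_k)
=\alpha_j\alpha_k\Big(S(\alpha_j-\alpha_k)\sum_{i\ne j,k}\tau_i+q_k-q_j\Big)
\le S\alpha_j\alpha_kp_1(v_j-v_k).
\end{align*}
Finally, $\alpha_j\le\alpha_1$ and $\alpha_k\le1-\alpha_1$, so $S\alpha_j\alpha_kp_1\le q_1\le Cx_k$.
\end{IEEEproof}

\section{The fully licensed band}\label{app:licensed}

We prove Proposition~\ref{prop:L}. If $W=0$, then $Q=x$ and \eqref{eq:avg} says that $V'(x)\ge\mu(x)$. Hence $x\le y$. Since $s\,l(s)$ is strictly convex, $T\le V(x)\le V(y)$. Equality holds exactly when all loads are equal and \eqref{eq:avg} is tight. By Lemma~\ref{lem:avg} and \eqref{eq:foc}, this means $C_i\equiv1/n$.

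Now let $C_i\equiv1/n$. Under quantity competition, revenue is concave in the provider's own traffic while $Q\le q_{\max}$, and non-positive beyond. So \eqref{eq:y} makes $q_i\equiv y/n$ an equilibrium.

Under price competition, write $b=l'(y)$ and $\mu=\mu(y)\le yb$. Let all rivals of one provider charge $p^*=P(y)-l(y)$. Parametrize that provider's choice by its load $v$. The common load $w$ of the rivals satisfies
\begin{align*}
nQ=v+(n-1)w,\qquad l(w)=(P(Q)-p^*)_+ .
\end{align*}
As $v$ rises, $Q$ rises and $w$ does not, and $v=y$ gives $Q=w=y$. Hence $(n-1)|w-y|\le|v-y|$. Revenue is $G(v)/n$, where $G(v)=v(P(Q)-l(v))$. While $w>0$,
\begin{align*}
G'(v)=P(Q)-m(v)-M,\qquad M=\frac{v\,l'(w)}{n\,l'(w)/|P'(Q)|+n-1}.
\end{align*}

If $v=(1-t)y$ with $0<t<1$, then $Q<y<w$, and the order condition gives
\begin{align*}
\frac M\mu\le\frac{v\,l'(w)}{yb}\le(1-t)\Big(1+\frac t{n-1}\Big)^{2n-2}\le(1-t)\exp(2t)\le1+t .
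\end{align*}
So $M\le\mu+b(y-v)$. Also $m(v)\le m(y)-b(y-v)$ and $P(Q)>P(y)$. By \eqref{eq:y}, $G'(v)>0$.

If $v>y$, then $m(v)\ge m(y)+2b(v-y)$ and $P(Q)<P(y)$. While $w>0$, Bernoulli's inequality gives
\begin{align*}
M\ge\mu\,l'(w)/b\ge\mu(w/y)^{2n-2}\ge\mu-2b(v-y),
\end{align*}
so $G'(v)<0$. Once $w=0$ we have $v=nQ>2y$, and $G'(v)\le P(Q)-m(v)<\mu-2by<0$. Thus $v=y$, which corresponds to the price $p^*$, is a best response.

\section{Comparing a hybrid with the two extremes}\label{app:compare}

Fix an equilibrium of a regular hybrid. Our hypotheses and conclusions do not depend on the units of traffic and money, so we choose them to make
\begin{align*}
Q=1,\qquad P'(1)=-1 .
\end{align*}
By concavity, $P(s)-\lambda\le1-s$ on $[0,q_{\max}]$. With $x$ and $\tau$ as in Lemma~\ref{lem:avg}, we have $Cx+Wz=1$. Since prices are positive, $x<1<z$. The following notation is used here and in Appendices~\ref{app:max}, \ref{app:chord} and~\ref{app:cournot}:
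\begin{align*}
&e=1-x=W(z-x),\qquad \gamma=Cx,\qquad \sigma=W/l'(z),\\
&p=\lambda-l(x)=xl'(x)+\tau,\qquad A=Wxp,\qquad \pi(s)=s(\lambda-l(s)).
\end{align*}
Thus $\gamma$ is the licensed share of traffic and $K=1+\sigma$.

Let $S_0=\int_0^1(P-\lambda)$ be the consumer surplus. Revenue is $\sum_iC_i\pi(x_i)$ and $\pi$ is concave. Therefore
\begin{align}\label{eq:basic}
T\le S_0+C\pi(x),\qquad\text{while}\qquad V(v)=S_0+\pi(v)-\int_v^1(P-\lambda)\quad\text{for all }v .
\end{align}

Since $l(1)<\lambda=l(z)$, we have $q_U=1+u$ with $0<u<z-1$. Opening the whole band lowers the delivered price by
\begin{align*}
\Delta=\lambda-P(1+u)=l(z)-l(1+u).
\end{align*}
Let $k>0$ be at most the slope of the chord of $l$ over $[1,z]$. Concavity of $P$ and convexity of $l$ give
\begin{align}\label{eq:open}
T_U\ge S_0+\Delta(1+u/2),\qquad \Delta\ge u,\qquad \Delta\ge k(z-1-u).
\end{align}
Since $W(z-1)=Ce$, the last two inequalities imply
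\begin{align}\label{eq:Delta}
W\Delta\ge Ce\,\frac k{1+k}.
\end{align}

\begin{lem}\label{lem:beat}
If $T\ge T_U$, then
\begin{align}\label{eq:A}
A\ge e^2+\frac{\gamma pe^2}{2(xe+A)}\qquad\text{and}\qquad T<V(x)-\frac A2 .
\end{align}
If also $T\ge T_L$, then $y<x$.
\end{lem}
\begin{IEEEproof}
Take $k=p/(z-x)$, the slope of the chord over $[x,z]$. Then $k(z-1)=Cp$ and $xke=A$. Put $u_0=Cp/(1+k)=\gamma pe/(xe+A)$. We claim that
\begin{align*}
\Delta(1+u/2)\ge\min\{Cp,\ u_0(1+u_0/2)\}.
\end{align*}
For $u\ge u_0$ this follows from $\Delta\ge u$. For $u\le u_0$ the left side is at least $(Cp-ku)(1+u/2)$. This is concave in $u$ and takes the two stated values at $0$ and $u_0$.

By \eqref{eq:basic} and \eqref{eq:open}, $T\ge T_U$ implies $Cxp\ge\Delta(1+u/2)$. As $Cxp<Cp$, the claim gives $Cxp\ge u_0(1+u_0/2)$, that is, $xk\ge e+u_0/2$. Multiplying by $e$ proves the first part of \eqref{eq:A}. Then \eqref{eq:basic} gives $T-V(x)\le-A+e^2/2<-A/2$. Finally, $y\ge x$ would imply $T_L\ge V(x)>T$.
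\end{IEEEproof}

\begin{lem}\label{lem:gap}
We have $e\ge\sigma\tau$. If $l$ has order at most $d\ge1$ and $\theta\ge0$ satisfies $(1+\theta)^d\le d+1$, then $e\ge\sigma\tau+\theta Wx$.
\end{lem}
\begin{IEEEproof}
Put $z'=z-\tau/l'(z)$, so that $e-\sigma\tau=W(z'-x)$. Since $\tau<p\le l'(z)(z-x)$, we have $z'>x$. Convexity gives $l(z')\ge\lambda-\tau=m(x)$. The order condition gives $l'(sx)\le s^{d-1}l'(x)$ for $s\ge1$, and so
\begin{align*}
l((1+\theta)x)\le l(x)+xl'(x)\frac{(1+\theta)^d-1}d\le m(x).
\end{align*}
Hence $z'\ge(1+\theta)x$.
\end{IEEEproof}

\section{Price competition with general latency}\label{app:max}

We prove Theorem~\ref{thm:max}. Suppose that $T\ge\max\{T_L,T_U\}$. By Lemma~\ref{lem:beat}, $\xi=x-y>0$. Write $b=l'(y)$ and $\mu=\mu(y)=V'(y)$, and note that $\mu\le xb$. By \eqref{eq:A} and concavity of $V$,
\begin{align}\label{eq:contra}
A/2<V(x)-V(y)\le\xi\mu .
\end{align}
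We have $l'(z)\ge l'(x)\ge b$ and $|P'(y)|\le1$. Using these in \eqref{eq:avg}, together with $n-1+W\le(1+W)(n-1)$, gives
\begin{align*}
\tau\ge\frac{Cy}{n+(n-1+W)/b}\ge\frac{1-W}{1+W}\,\mu .
\end{align*}
This has two consequences. First,
\begin{align*}
2b\xi\le m(x)-m(y)\le\mu-\tau\le\frac{2W\mu}{1+W},
\end{align*}
so $\xi\le Wx/(1+W)$. Second, $p=xl'(x)+\tau\ge\mu+\tau\ge2\mu/(1+W)$. Together they give $\xi\mu\le Wxp/2=A/2$, contradicting \eqref{eq:contra}.

\section{The weighted-average inequality}\label{app:chord}

We prove Theorem~\ref{thm:chord}. Put $d=2n-1$.

\emph{Step 1: $y\ge x$.} Let $\rho_x=|P'(x)|\le1$, so that $V'(x)\ge\tau+\rho_xe$. By \eqref{eq:2n}, Lemma~\ref{lem:gap} applies with $\theta=1/n$. Using it and then \eqref{eq:avg},
\begin{align*}
V'(x)\Big(\frac n{\rho_x}+\frac{n-1}{l'(x)}\Big)
\ge n\tau+ne+\frac{(n-1)\tau}{l'(x)}
\ge\tau\Big(nK+\frac{(n-1)C}{l'(x)}\Big)+Wx\ge x .
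\end{align*}
Thus $V'(x)\ge\mu(x)$, which means that $y\ge x$.

\emph{Step 2: reduction to an integral.} Let $v=\min\{y,1\}$ and $b=l'(v)$. Define $f=m-\lambda$ on $[x,v]$ and $f=P-\lambda$ on $(v,1]$, and put
\begin{align*}
I=\int_x^1f=\pi(x)-\pi(v)+\int_v^1(P-\lambda).
\end{align*}
We have $T_L\ge V(v)$ and $T_U>S_0+\Delta$. So \eqref{eq:basic}, and \eqref{eq:Delta} with $k=b$, give
\begin{align*}
T-CT_L-WT_U<CI-W\Delta\le C\Big(I-\frac{be}{1+b}\Big).
\end{align*}
It is enough to prove that
\begin{align}\label{eq:area}
\int_x^1\big(f(s)-bs\big)\,ds\le0 .
\end{align}
Indeed, $m\le P$ on $[0,y]$, so $f(s)\le1-s$ throughout. With \eqref{eq:area}, this yields $(1+b)I\le\int_x^1\big(bs+b(1-s)\big)ds=be$.

On $[x,v]$ the integrand of \eqref{eq:area} is $s(l'(s)-b)-(\lambda-l(s))<0$. This settles the case $y\ge1$. Assume from now on that $v=y<1$.

\emph{Step 3: the part to the right of $y$.} Put
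\begin{align*}
h=1-y,\qquad \rho=|P'(y)|,\qquad r=\lambda-l(y),\qquad F=m(y)-\lambda=by-r .
\end{align*}
Then $r\ge b(z-y)\ge bh$. Also $\mu(y)=\phi by$, where $\phi=\rho/(nb+(n-1)\rho)<1$. For $s\in(y,1]$ we have $f(s)\le F+\mu(y)-\rho(s-y)$, and so
\begin{align*}
f(s)-bs\le\phi F-(1-\phi)r-(\rho+b)(s-y).
\end{align*}
Integrating,
\begin{align}\label{eq:right}
\int_y^1\big(f(s)-bs\big)\,ds\le\phi Fh-\big(\rho+(3-2\phi)b\big)\frac{h^2}2 .
\end{align}
If $F\le0$, then \eqref{eq:area} follows, so let $F>0$. Maximizing over $h$ bounds \eqref{eq:right} by $F^2/(2bN)$, where
\begin{align*}
N=\frac{\zeta+3-2\phi}{\phi^2},\qquad \zeta=\frac\rho b,\qquad \frac1\phi=n-1+\frac n\zeta .
\end{align*}
For $n\ge3$ we have $N\ge\zeta/\phi^2\ge4n(n-1)\ge4d$. For $n=2$,
\begin{align*}
N=\zeta+5+\frac{12}\zeta+\frac{12}{\zeta^2}=12+\frac{\zeta(\zeta-3)(\zeta-4)+12}{\zeta^2}>12=4d,
\end{align*}
since $\zeta(\zeta-3)(\zeta-4)\ge-1$ for $\zeta>0$. In all cases \eqref{eq:right} is at most $F^2/(8db)$.

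\emph{Step 4: the part to the left of $y$.} Since $m(x)<\lambda<m(y)$, there is $s_0\in(x,y)$ with $m(s_0)=\lambda$. By convexity,
\begin{align*}
s_0l'(s_0)=l(z)-l(s_0)\ge l'(s_0)(z-s_0).
\end{align*}
So $s_0\ge z/2$, and $bs_0\ge by/2\ge F/2$. On $[s_0,y]$ the order condition gives $m'\le(d+1)b$. It follows that $y-s_0\ge F/((d+1)b)\ge F/(2db)$, and that
\begin{align*}
f(s)-bs\le db(s-s_0)-F/2\qquad\text{on }[s_0,y].
\end{align*}
The interval of length $F/(2db)$ starting at $s_0$ therefore contributes at most $-F^2/(8db)$ to \eqref{eq:area}. The integrand is negative on the rest of $[x,y]$. Together with Step 3, this proves \eqref{eq:area}.

\section{Licensing against the full commons}\label{app:which}

We prove Proposition~\ref{prop:which}. Let $\lambda_U=P(q_U)=l(q_U)$ and $b=l'(y)$. Since $P(y)>l(y)$, we have $y<q_U$, and
\begin{align*}
T_U-T_L=\int_y^{q_U}(P-\lambda_U)-y(\lambda_U-l(y))\le\int_y^{q_U}(P-\lambda_U)-yb(q_U-y).
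\end{align*}
The hypothesis says that $P$ is a convex function of $q^{n-1}$. So on $[y,q_U]$,
\begin{align*}
P(q)-\lambda_U\le(P(y)-\lambda_U)\frac{q_U^{n-1}-q^{n-1}}{q_U^{n-1}-y^{n-1}} .
\end{align*}
The mean of $q^{n-1}$ over this interval is $\frac1n\sum_{i=0}^{n-1}q_U^iy^{n-1-i}\ge\frac1n\big(q_U^{n-1}+(n-1)y^{n-1}\big)$. Hence the fraction has mean at most $(n-1)/n$. Finally, by \eqref{eq:y},
\begin{align*}
P(y)-\lambda_U<P(y)-l(y)=yb+\mu(y)\le\frac n{n-1}\,yb .
\end{align*}
These bounds give $T_U<T_L$.

\section{Monopoly and quantity competition}\label{app:cournot}

We prove Theorem~\ref{thm:cournot}. Suppose that $T\ge\max\{T_L,T_U\}$, so that $y<x$ by Lemma~\ref{lem:beat}. Put
\begin{align*}
h=1-y,\qquad t=y-\gamma,\qquad g=Wx .
\end{align*}
Then $g-t=h-e>0$ and $A=gp$. With $\rho=|P'(y)|\le1$, equation \eqref{eq:y} gives $\rho y/n=P(y)-m(y)\ge\rho h+\tau$. This and Lemma~\ref{lem:avg} yield
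\begin{align}\label{eq:two}
h+\tau\le y/n,\qquad (1+\sigma)\tau\ge\gamma/n .
\end{align}
Since $\pi(y)\ge yp$, applying \eqref{eq:basic} to $T\ge V(y)$ gives
\begin{align}\label{eq:tp}
tp\le h^2/2 .
\end{align}

\emph{Case (a).} Let $\theta=\theta_n$. By Lemma~\ref{lem:gap} and \eqref{eq:two}, $e\ge\theta g$ and $e+\tau\ge\gamma/n+\theta g$. Subtracting the latter from the first inequality of \eqref{eq:two} gives $g-t\le t/n-\theta g$. Hence
\begin{align*}
t\ge\frac{n(1+\theta)}{n+1}\,g=2n^2\theta^2g,\qquad
h=e+g-t\le e+\frac{1-n\theta}{n+1}\cdot\frac e\theta=2n\theta e .
\end{align*}
Since $A>e^2$ by \eqref{eq:A}, we get $tp\ge2n^2\theta^2A>h^2/2$. This contradicts \eqref{eq:tp}.

\emph{Case (b).} Here $\gamma\ge1/\sqrt2$. By Lemma~\ref{lem:gap} and \eqref{eq:two}, $e+\tau\ge\gamma/n$. We combine this with $h+\tau\le y/n$ in two ways. Subtracting gives $0<g-t\le t/n$. So $t>0$ and $g\le2t$, and \eqref{eq:tp} gives $A\le h^2$. Cross-multiplying gives $\gamma(h+\tau)\le y(e+\tau)$, so $\gamma h-ye\le t\tau\le tp\le h^2/2$. In terms of $r=e/h<1$, this says
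\begin{align}\label{eq:r}
r\ge\frac{\gamma-h/2}y=\gamma+\Big(\gamma-\frac12\Big)\frac hy .
\end{align}
It follows that $2r^2-1\ge4\gamma(\gamma-\frac12)h/y\ge(2-\sqrt2)h/y>h/(2y)$. Therefore
\begin{align}\label{eq:lower}
e^2-\frac{h^2}2>\frac{h^3}{4y}.
\end{align}

We now derive the opposite inequality. By \eqref{eq:tp}, $A=tp+(h-e)p\le h^2/2+(h-e)p$. Use this on the left of the first inequality in \eqref{eq:A}, and $A\le h^2$ on its right, to get
\begin{align}\label{eq:upper}
e^2-\frac{h^2}2\le ph\Big[1-r-\frac{\gamma r^2}{2(xr+h)}\Big].
\end{align}
We have $x=1-rh$, $r\ge1/\sqrt2$ and $h<t+h=1-\gamma\le1-1/\sqrt2$. Hence
\begin{align*}
\frac{\gamma r^2}{xr+h}=\frac\gamma{1/r+h(1/r^2-1)}\ge\frac\gamma{\sqrt2+h}\ge\sqrt2-1\ge\frac{1-\gamma}\gamma\ge\frac{t+h}y .
\end{align*}
Also $1-r\le(t+h/2)/y$ by \eqref{eq:r}. The bracket in \eqref{eq:upper} is thus at most $t/(2y)$. By \eqref{eq:tp}, the right side of \eqref{eq:upper} is at most $h^3/(4y)$, contradicting \eqref{eq:lower}.

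\section{Markets in which a hybrid wins}\label{app:examples}

\emph{Proof of Proposition~\ref{prop:sharp}.} Fix $0<C<n/(\sqrt2(n+1))$, and put $W=1-C$ and $a=C/n$. We can choose $k>a$ with $ka<1/(2(n+1)^2)$. Let
\begin{align*}
P(q)=1+a-q,\qquad l(s)=\epsilon s+k\psi(s),
\end{align*}
where $\psi$ is smooth, convex and equal to $(s-1)_+$ outside $(1-\epsilon,1+\epsilon)$. Give each provider bandwidth $C/n$. Limits below are taken as $\epsilon\to0$.

We first construct an equilibrium. As long as $z\ge1+\epsilon$, the delivered price is an affine function of the total licensed traffic $X$, namely
\begin{align*}
\Lambda(X)=\frac{(k+\epsilon)(1+a-X)-Wk}{k+\epsilon+W}.
\end{align*}
Consider the auxiliary game with delivered price $\Lambda(X)$ for all $X$. Its payoffs are concave in own traffic, so it has a symmetric equilibrium whose load $x$ solves
\begin{align*}
\Lambda(Cx)+\Lambda'\,Cx/n=m(x).
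\end{align*}
The left side tends to $k(C+a)(1-x)/(k+W)$. The right side is non-negative and tends to $0$ for $x<1$. Hence $x\to1$, $l(x)\to0$, and $\Lambda(Cx)\to\lambda_W:=ka/(k+W)$. Each revenue tends to $a\lambda_W>0$.

For small $\epsilon$ we have $\Lambda(Cx)>l(1+\epsilon)$, so the two games agree at this profile. They also agree at any deviation that leaves $z\ge1+\epsilon$. Any other deviation earns at most $(1+a)l(1+\epsilon)\to0$. The profile is therefore an equilibrium of the true game.

Now compare the losses $(1+a)^2/2-T$. In the limit the commons carries traffic $W+a-\lambda_W$ at latency $\lambda_W$, so the loss of the hybrid tends to
\begin{align*}
\frac{\lambda_W^2}2+\lambda_W(W+a-\lambda_W)=ka-(k-a)\lambda_W-\frac{\lambda_W^2}2<ka .
\end{align*}
The loss of the full commons tends to the same expression with $W=1$. This is strictly larger, since $k>a$ and $0<\lambda_1<\lambda_W$. Under full licensing $y\to(n+C)/(n+1)<1$, and the loss tends to $(1+a)^2/(2(n+1)^2)>ka$. So the hybrid beats both extremes for small $\epsilon$.

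The traffic share of its commons tends to $1-C/(1+a-\lambda_W)$, where $0<\lambda_W<a<1/n$. Letting $n\to\infty$ and $C\to1/\sqrt2$ completes the proof.

\emph{Proof of Proposition~\ref{prop:hedge}.} Let $c=1/(2(n+1)^2)$. Both markets have $P(q)=1-q$. The first has $l(s)=\epsilon s$ and weight $1$. The second has $l(s)=s/\epsilon$ and weight $4c/\epsilon$. In each, the delivered price is affine in the licensed traffic until it reaches zero, so the symmetric solution of \eqref{eq:foc} is an equilibrium. Let $\epsilon\to0$.

In the first market, $\lambda\le\epsilon/W$ if $W>0$, so $T\to1/2$. On the other hand, $y\to n/(n+1)$, so $T_L\to1/2-c$.

In the second market, for any $W\in[0,1]$, total traffic is at most $\epsilon$. Thus $\lambda\to1$ and consumer surplus is $O(\epsilon^2)$. By \eqref{eq:foc}, any licensed load satisfies $x/\epsilon\to1/2$. Hence $T/\epsilon\to(1-W)/4$.

It follows that $\bar T_L$ and $\bar T_U$ both tend to $1/2$, while the hybrid has $\bar T\to1/2+(1-W)c$.

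\begin{thebibliography}{99}

\bibitem{Coase} R.~H. Coase, ``The Federal Communications Commission,'' \emph{Journal of Law and Economics}, vol.~2, 1959.

\bibitem{Benkler} Y.~Benkler, ``Some economics of wireless communications,'' \emph{Harvard Journal of Law and Technology}, vol.~16, 2002.

\bibitem{MLE} P.~Milgrom, J.~Levin, and A.~Eilat, ``The case for unlicensed spectrum,'' working paper, 2011.

\bibitem{SHB} V.~G. Subramanian, M.~Honig, and R.~Berry, ``Comparative statics on the allocation of spectrum,'' arXiv:1307.5541, 2013.

\bibitem{NZBHV} T.~Nguyen, H.~Zhou, R.~A. Berry, M.~L. Honig, and R.~Vohra, ``The cost of free spectrum,'' \emph{Operations Research}, vol.~64, pp.~1217--1229, 2016.

\bibitem{BHNSV} R.~Berry, M.~Honig, T.~Nguyen, V.~Subramanian, and R.~Vohra, ``The value of sharing intermittent spectrum,'' arXiv:1704.06828, 2017.

\bibitem{CBHS} C.~Chen, R.~A. Berry, M.~L. Honig, and V.~G. Subramanian, ``The impact of unlicensed access on small-cell resource allocation,'' arXiv:1601.05839, 2016.

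\bibitem{SS} S.~Salant and N.~Seegert, ``Private access fees and congestion: Is there a role for government after all?'' Resources for the Future working paper, 2014.

\bibitem{CQT} C.~Costello, N.~Qu\'erou, and A.~Tomini, ``Partial enclosure of the commons,'' \emph{Journal of Public Economics}, vol.~121, 2015.

\bibitem{AO} D.~Acemoglu and A.~Ozdaglar, ``Competition and efficiency in congested markets,'' \emph{Mathematics of Operations Research}, vol.~32, pp.~1--31, 2007.

\bibitem{HTW} A.~Hayrapetyan, \'E.~Tardos, and T.~Wexler, ``A network pricing game for selfish traffic,'' in \emph{Proc. ACM PODC}, 2005.

\bibitem{JWV} R.~Johari, G.~Y. Weintraub, and B.~Van~Roy, ``Investment and market structure in industries with congestion,'' \emph{Operations Research}, vol.~58, 2010.

\bibitem{EFG} E.~Engel, R.~Fischer, and A.~Galetovic, ``Toll competition among congested roads,'' NBER Technical Working Paper 239, 1999.

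\end{thebibliography}

\end{document}
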